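# Attraction and Avoidance Detection under Movement Constraints: A Cover-Time Threshold on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A permutation test for attraction or avoidance compares two observed trajectories with reordered ones. Arbitrary reorderings describe journeys that no object could make. The natural repair is to draw uniformly from the reorderings that keep the endpoints and respect a speed limit or a road network. This amounts to sampling a walk with a prescribed number of visits to every location.

We locate the worst-case computational threshold for this task. Suppose that the locations form a connected graph of bounded degree, that staying in place is allowed, and that the visit counts agree up to a constant factor. Let $n$ be the length of the trajectory and $H$ the maximum hitting time of the graph, which equals its cover time up to a logarithmic factor. If $n\ge CH\log^6(n/\epsilon)$, the feasible reorderings can be sampled and counted to accuracy $\epsilon$ in randomized polynomial time. For every fixed $\delta>0$, detecting significant avoidance is NP-hard on instances with $n\ge H^{1-\delta}$, even for points of the planar integer grid under a plain speed limit.

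## 1. INTRODUCTION

Two animals that are often found together may attract each other, or may simply like the same places. Li et al. [18] separate these explanations by shuffling one trajectory in time and recounting the meetings. The shuffle keeps the animal's use of space and destroys its timing. It also destroys the physics of its movement. The first question left open in [18] is how to run the test while respecting limits on step length and features such as rivers, mountains and roads.

The natural answer is to use only the shuffles in which every step is possible. This has a statistical justification. In a standard model of habitat selection, it removes the unknown habitat preference exactly (Lemma 1).

The obstacle is computational. An unrestricted shuffle takes linear time, but a feasible shuffle is a random Hamiltonian path through the recorded positions. Knowing one such path, the observed one, does not tell us how to draw another. One might hope that the difficulty disappears once every location is visited many times. We show that what matters is whether the trajectory is longer than the time a random walk needs to explore the range.

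EXAMPLE 1. *Consider two home ranges with $L$ cells each, both visited evenly. The first is a square. Here polylogarithmically many visits per cell suffice for polynomial-time sampling. The second is a network of long narrow valleys. Here the problem can be NP-hard with $L^{0.99}$ visits per cell, although a feasible trajectory is trivial to find.*

Our contributions are as follows. Throughout, the locations form a connected graph of bounded degree, and staying in place is allowed.

- We prove that detecting significant avoidance under the constrained test is NP-hard for evenly spread planar trajectories of length at least $H^{1-\delta}$ (Theorem 1). Approximate sampling and counting are hard on the same instances.
- We give a polynomial-time sampler and approximate counter for all evenly spread trajectories of length at least $CH\log^6(n/\epsilon)$ (Corollary 1). More generally, it suffices that neighboring locations have comparable counts and that each count exceeds the largest effective resistance by this polylogarithmic factor (Theorem 2).
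- The algorithm rests on a result about arbitrary connected graphs. Every nonzero orthogonal projection of the cycle space sends some cycle to a nonzero vector whose squared length is at most the largest effective resistance times a polylogarithm (Lemma 9).

Section 2 defines the problem. Section 3 proves hardness, and Section 4 presents the algorithm. Sections 5 and 6 discuss related work and limitations, and Section 7 concludes.

## 2. A CONSTRAINED MEASURE OF RELATIONSHIP

### 2.1 Preliminaries

The *movement graph* $G=(V,E)$ is a connected simple graph on $L\ge2$ *sites*, such as grid cells, cell towers or road segments. An *arc* is an ordered pair $uv$ whose sites are equal or adjacent. A trajectory $S=s_1\cdots s_n$ is *feasible* if each step follows an arc.

The observed trajectory $S$ is feasible, starts at $s$, ends at $t$, and visits each site $v$ exactly $m_v\ge1$ times. Put $m=\min_v m_v$. We call $S$ *$\kappa$-even* if $m_u\le\kappa m_v$ for all sites $u,v$, and *$\kappa$-smooth* if this holds for adjacent sites.

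Let $H$ be the maximum expected hitting time of simple random walk on $G$. Let $\rho$ be the largest effective resistance between two sites, or $1$ if that is larger. For bounded degree, the commute time identity gives $H=\Theta(L\rho)$, and the cover time lies between $H$ and $(1+\ln L)H$ [17].

### 2.2 Probabilistic Background Model

DEFINITION 2.1. (Feasible Shuffles) *$\Omega$ is the set of feasible trajectories with the same endpoints and visit counts as $S$.*

Given another trajectory $R$ and a distance $d$, let $\mathrm{freq}(R,S)$ count the times $i$ with $\mathrm{distance}(r_i,s_i)\le d$. We use the significance value of [18], with the shuffle restricted to $\Omega$.

DEFINITION 2.2. (Constrained Significance) *For $S'$ uniform in $\Omega$,*
$$\mathrm{sig}_{\rm avoid}=\Pr[\mathrm{freq}(R,S')>\mathrm{freq}(R,S)]+\tfrac12\Pr[\mathrm{freq}(R,S')=\mathrm{freq}(R,S)],$$
*and $\mathrm{sig}_{\rm attract}=1-\mathrm{sig}_{\rm avoid}$.*

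Consider an object that picks its next site among those it can reach, with probability proportional to an unknown positive preference $\pi(v)$, as in [1].

LEMMA 1. *For every $\pi$ and every initial law, the trajectory is uniform on $\Omega$ given its endpoints and visit counts.*

PROOF. Put $Z_u=\sum_{uv\text{ arc}}\pi(v)$. Given the start, each member of $\Omega$ has probability $\prod_v\pi(v)^{m_v-[v=s]}Z_v^{-(m_v-[v=t])}$. □

The *table* $x$ of a trajectory records how often each arc is used. For members of $\Omega$ its margins are
$$\sum_v x_{uv}=m_u-[u=t],\qquad \sum_u x_{uv}=m_v-[v=s].\tag{1}$$
An *arborescence* is a spanning tree directed toward its root, which is $t$ unless stated otherwise. Let $\tau(x)=\sum_T\prod_{e\in T}x_e$, summed over arborescences. We use the BEST theorem in the following form [15, 24, 25].

LEMMA 2. *A nonnegative integer table satisfying (1) belongs to exactly*
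$$\prod_v(m_v-1)!\cdot\frac{\tau(x)}{\prod_e x_e!}\tag{2}$$
*trajectories. A uniform one can be sampled in polynomial time. Its last exits from the sites other than $t$ form the arborescence $T$ with probability proportional to $\prod_{e\in T}x_e$.*

*The statement on last exits also holds for a uniform Euler circuit of a balanced directed multigraph, started with a given arc and rooted at its tail. In that case $\tau$ does not depend on the root.*

### 2.3 Problem Definition

PROBLEM 1. (Constrained Permutation Test) *Given $G,R,S,d$ and $\epsilon$, sample from $\Omega$ within total variation distance $\epsilon$ of uniform, and estimate $\mathrm{sig}_{\rm avoid}$ within additive error $\epsilon$.*

Trajectories are given explicitly, so polynomial time means polynomial in $n$ and $1/\epsilon$. Below, $c$ and $C$ denote positive constants that may change from line to line.

## 3. HARDNESS BELOW THE COVER TIME

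THEOREM 1. *Fix $\delta>0$. It is NP-hard to distinguish $\mathrm{sig}_{\rm avoid}\ge0.99$ from $\mathrm{sig}_{\rm avoid}\le0.51$, even when:*

- *the sites are points of $\mathbb Z^2$, and $G$ joins those at distance $1$ and has maximum degree $3$;*
- *$S$ is $2$-even, $n\ge L^{2-\delta}$, and $n\ge H^{1-\delta}$.*

*On these instances it is also NP-hard to approximate $|\Omega|$ within a factor $10$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples $\Omega$ within total variation distance $0.1$ of uniform.*

The idea is that entropy favors crossing a very long corridor exactly once. In a network of such corridors, a typical shuffle then traces a Hamiltonian path of the junctions.

### 3.1 A Planar Skeleton

A *skeleton* is a connected plane multigraph with two leaves $s,t$ and $N$ *junctions* of degree three. Its edges are *forced* or *free*. Every vertex meets exactly one forced edge, and the free edges form disjoint even cycles.

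A *state* $\omega$ chooses one of the two perfect matchings on each free cycle. The forced and chosen edges are *used*. They form an $s$–$t$ path together with some number $\mathrm{cyc}(\omega)$ of cycles. Let $\mathcal P$ be the set of states with no cycle.

LEMMA 3. *From a Boolean circuit $F$ we can construct in polynomial time a skeleton with a distinguished forced edge $u_1u_3$, the chord, which lies on a cycle of the skeleton and has the following properties.*

(i) *Exactly one path in $\mathcal P$ traverses the chord from $u_3$ to $u_1$. The number traversing it from $u_1$ to $u_3$ is $1024$ times the number of satisfying assignments of $F$.*

(ii) *For fixed $C$, we have $\sum_{\omega\notin\mathcal P}(CN^{-8})^{\mathrm{cyc}(\omega)}=o(|\mathcal P|)$ as $N\to\infty$.*

PROOF. *The formula.* Add an input $y$ and ten dummy inputs to $F$. Accept if $y=0$ and all other inputs vanish, or if $y=1$ and $F$ accepts.

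Encode the new circuit by clauses that require exactly one of three entries to be true. The clause $(o,o,o')$ forces $o=0$ and $o'=1$. The clause $(u,\bar u,o)$ defines negation. The clauses $(z,p,\bar u)$, $(z,q,\bar v)$, $(p,q,w)$ force $z=u\wedge v$ and determine the new variables $p,q,w$. The clause $(z,o,o)$ forces an output $z$ to be true. Each accepted input extends to exactly one solution. Repeat every clause $n_0$ times, where $n_0$ is the number of variables.

*Variables and clauses.* Draw a forced curve from $s$ to $t$ that runs back and forth in horizontal rows. A *fork* replaces a short piece of a forced edge by two parallel free edges.

Put a fork on the bottom row for each variable other than $y$. The variable is true if the upper side is used. For $y$, insert a free cycle $u_0u_1u_2u_3$ at the start of the row, entered at $u_0$ and left at $u_2$, with the forced chord $u_1u_3$. Its upper side is $u_0u_1$.

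For each clause, draw a forced closed curve above the top row and attach it by three consecutive *squares*. A square is a free 4-cycle whose horizontal sides replace pieces of the row and of the closed curve. It is *open* if its vertical sides are used. If exactly one square is open, the closed curve is spliced into the row. Otherwise a cycle forms inside this gadget.

*Links.* We use the exclusive-or gadget of [8]. A *ladder* between two free edges subdivides each of them four times and joins the new vertices by four parallel forced rungs. A subdivided edge counts as used if its odd-numbered pieces are used. If exactly one of the two edges is used, the path through it makes a detour along all four rungs, and connectivity is unchanged. Otherwise the ladder is *faulty*, and two of its rungs close a cycle.

For every occurrence of a variable, draw an upward curve, called a link, from the variable's upper side to the bottom side of its square. Use enough rows that at most one crossing of links lies between consecutive rows. Insert a fork wherever a link meets an intermediate row, and replace the pieces of the links by ladders. At a crossing, build one ladder first. The other link passes it through a fork in each of the four rungs, using five ladders.

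Call the six ladders at a crossing a *block*, and let every other ladder be a block by itself. If no ladder of a link is faulty, its square is open exactly when its variable is true.

*Counting.* A state is determined by the assignment and the set of faulty ladders. Every block with a faulty ladder contains a cycle of its own. Indeed, a faulty uncrossed ladder contains one. If only the crossed ladder is faulty, the other five merely add detours to its cycle.

Hence $\mathcal P$ corresponds bijectively to the solutions, which gives (i). A state with $j$ cycles has at most $6j$ faulty ladders, so each assignment has at most $N^{6j}$ such states.

If an assignment violates a clause, each of the $n_0$ copies of that clause either contains a cycle or has a faulty block on one of its links. A block meets at most two links, so $n_0\le3j$ and $2^{n_0}\le 8^j$. The sum in (ii) is therefore at most
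$$|\mathcal P|\sum_{j\ge1}(CN^{-2})^j+\sum_{j\ge1}(8CN^{-2})^j=o(|\mathcal P|).\qquad\square$$

### 3.2 From the Skeleton to a Movement Graph

Fix an integer $K\ge20$, large in terms of $\delta$, and set
$$a=N^K,\qquad Q=N^{10},\qquad \ell=Qa.$$
Replace each skeleton edge by a path, called a *corridor*. Its length is $\ell$ for a free edge, $1000N\ell$ for the chord, and $2\ell$ for any other forced edge. Prescribe
$$m_v=1+a(\deg v+1).$$
Then $L=\Theta(N^{K+11})$ and $n=\Theta(N^{2K+11})$. Since $H\le3L^2$, the required lower bounds on $n$ hold for large $K$.

This graph can be realized as an induced subgraph of $\mathbb Z^2$. Take a planar orthogonal drawing of the skeleton in an $O(N)\times O(N)$ grid [23], and scale it by an even factor close to $\ell^{2/3}$. Every edge now has even length $o(\ell)$ and has a private square of area $\Theta(\ell^{4/3})$ beside it. A meander with spacing two in that square brings the edge to the required even length.

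Let $T$ be the last-exit tree of a uniform shuffle, and put $x'=x-\mathbf 1_T$. By Lemma 2, the pair $(T,x')$ has weight proportional to $1/\prod_e x'_e!$. Every row of $x'$ sums to $a(\deg v+1)$.

Orient each corridor. On an edge $e=uv$, let $f_e=x'_{uv}$ and define the *flux* $\nu_e=x'_{uv}-x'_{vu}$. The column constraints say that the net flux out of $v$ equals
$$\deg_T(v)-2+[v=s]+[v=t].\tag{3}$$

The tree omits at most one edge of any corridor. We then call the corridor *cut*. Exactly $N/2$ corridors are cut, since this is the cycle rank of the skeleton. Equation (3) has three consequences.

- An uncut corridor has constant flux. The two corridors at $s$ and $t$ are uncut and have flux zero.
- A cut corridor has flux $\nu$ before the omitted edge, $\nu-1$ on it, and $\nu-2$ after it. We assign these values to its two ends even if a segment is empty.
- The three outward end values at a junction sum to $1$.

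Call a corridor *odd* if its end values are odd, and let $\mathcal O$ be the set of odd corridors. Every junction meets an odd number of them. Their total length $\mathrm{len}(\mathcal O)$ is therefore at least $\ell N/2$. Equality holds exactly when $\mathcal O$ is the set of unused edges of a state. Otherwise the excess is at least $\ell$.

### 3.3 The Cost of a Corridor

Let $p(k)=a^{k-a}a!/k!$ for $k\ge0$, and $p(k)=0$ for $k<0$. Then $p\le1$ and $\sum_kp(k)=O(\sqrt a)$. Up to a common factor, the total weight of a pair $(T,\nu)$ is
$$W(T,\nu)=\sum_{f\in\mathbb Z^E}\prod_vA_v(f),\qquad A_v(f)=a^{-\deg v/4}\,p(x'_{vv})\prod_{e\ni v}\sqrt{p(f_e)p(f_e-\nu_e)}.$$
Here $x'_{vv}$ is determined by the row sum. Each $A_v$ is a tensor indexed by the edges at $v$. Its $\ell^2$ norm is $O(1)$, uniformly in $\nu$, by Cauchy–Schwarz.

Embed $\ell^2(\mathbb Z)$ isometrically in $L^2(\mathbb R)$ as step functions of $\xi=(f-a)/\sqrt a$, and put $\eta=a^{-1/3}$. Suppose that the fluxes at $v$ have modulus at most $3$. Stirling's formula for $|k-a|\le\sqrt a\log a$, with the Poisson tail bound elsewhere, shows that $A_v$ is within $O(\eta)$ in $L^2$ of
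$$A^{(j)}(\xi)=\exp\Big(-\tfrac12\sum_{i=1}^j\xi_i^2-\tfrac12\Big(\sum_{i=1}^j\xi_i\Big)^2\Big),\qquad j=\deg v.\tag{4}$$

Call a site of degree two *plain* if both its edges lie in $T$. At a plain site with flux $\nu$, the tensor is the symmetric nonnegative matrix
$$K_\nu(f,f')=a^{-1/2}p(3a-f-f'+\nu)\sqrt{p(f)p(f-\nu)p(f')p(f'-\nu)}.$$
Let $\lambda_\nu=\|K_\nu\|$ and $g_\nu=\ln(\lambda_0/\lambda_\nu)$.

The kernel $A^{(2)}$ is symmetric, positive and Hilbert–Schmidt. By the Perron–Frobenius theorem [21], its norm is a simple eigenvalue with a positive unit eigenfunction $\phi$, and its other eigenvalues are strictly smaller in modulus. Consequently, for $|\nu|\le3$, the matrix $K_\nu$ has a constant spectral gap. Its top eigenvalue and eigenvector are within $O(\eta)$ of those of $A^{(2)}$.

LEMMA 4. *We have $c/a\le g_1\le C\eta$. For $|\nu|\ge2$,*
$$g_\nu\ge g_{\nu\bmod2}+\frac{|\nu|-1}{4a}.$$

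PROOF. Shifting the indices by $\nu$ shows that $\lambda_{-\nu}=\lambda_\nu$. For $\nu\ge0$, on the support of $K_\nu$,
$$K_{\nu+2}(f+1,f'+1)=K_\nu(f,f')\sqrt{\frac{f-\nu}{f+1}\cdot\frac{f'-\nu}{f'+1}},$$
and the left side vanishes off that support. Since $f,f'\le3a$ there, $\lambda_{\nu+2}\le e^{-(\nu+1)/(4a)}\lambda_\nu$. This proves the second claim. The bound $g_1\le C\eta$ follows from (4).

Let $\Sigma$ be the unit shift on $\ell^2(\mathbb Z)$, and put $\alpha(f)=\sqrt{p(f)/p(f-1)}$. For $f,f'\ge1$,
$$K_1(f,f')=\alpha(f)K_0(f-1,f')/\alpha(f').$$
Thus $K_1$ is similar to a principal submatrix of $\Sigma K_0$, and $\lambda_1^2\le\|K_0\Sigma K_0\|$.

Take a unit vector attaining this last norm. Each of the two applications of $K_0/\lambda_0$ loses at most $O(g_1)$ of its squared norm. By the spectral gap, both input vectors are within $O(\sqrt{g_1})$ of multiples of the top eigenvector $\phi_0\ge0$. Hence $\|\Sigma\phi_0-\phi_0\|=O(\sqrt{g_1})$.

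For $k=\lfloor\sqrt a\rfloor$ we obtain $\|\Sigma^k\phi_0-\phi_0\|=O(\sqrt{ag_1})$. The left side tends to $\|\phi(\cdot-1)-\phi\|>0$, so $g_1\ge c/a$. □

Let $\mathcal E(T,\nu)$ be the sum of $g_\nu$ over the plain sites. Put $J_j=\langle A^{(j)},\phi^{\otimes j}\rangle>0$ and $W_0=\lambda_0^{L-N-2}J_3^NJ_1^2$.

LEMMA 5. *Always $W(T,\nu)\le C^NW_0e^{-\mathcal E}$. If all fluxes have modulus at most $3$, then uniformly $W(T,\nu)=(1+o(1))W_0e^{-\mathcal E}$.*

PROOF. Divide the matrix at each plain site by its $\lambda_\nu$, and the matrix at each other site of degree two by $\lambda_0$. This extracts the factor $\lambda_0^{L-N-2}e^{-\mathcal E}$. Each corridor has at most two non-plain sites of degree two, so its product of matrices has norm $O(1)$.

By repeated Cauchy–Schwarz, the remaining contraction is at most the product of these operator norms and the $\ell^2$ norms of the junction and leaf tensors. This gives the first bound.

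Now suppose that the fluxes are bounded by $3$. A corridor product has at most four factors: two powers and two non-plain matrices. Each factor has norm at most $1+O(\eta)$. Each factor, and its transpose, maps $\phi$ to $\phi+O(\eta)$. One power has exponent at least $\ell/3$, and so equals $\phi\phi^{\mathsf T}+O(\eta)$. The whole product therefore equals $\phi\phi^{\mathsf T}+O(\eta)$ in operator norm.

Expand the contraction around these rank-one operators and the tensors (4). The main term is $J_3^NJ_1^2$. A term with $k$ error factors changes the contribution of at most $2k$ junctions or leaves, so it is at most $(C\eta)^k$ times the main term. The relative error is $O(N\eta)=o(1)$. □

### 3.4 Typical Shuffles

Call $(T,\nu)$ *good* for $\omega\in\mathcal P$ if it cuts exactly the unused corridors, with end values $(1,-1)$, and has flux zero on all other corridors. Every choice of cut positions gives such a pair. By Lemma 5, the good pairs for $\omega$ have total weight $(1+o(1))Z_0$, where
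$$Z_0=W_0\,\ell^{N/2}e^{-g_1\ell N/2}.$$

LEMMA 6. *The pairs that are not good have total weight $o(|\mathcal P|Z_0)$.*

PROOF. Let $X$ be the sum of $(|\nu|-1)/(4a)$ over the plain sites with $|\nu|\ge2$. Lemma 4 gives
$$\mathcal E\ge g_1\mathrm{len}(\mathcal O)+X-O(N\eta).$$

First consider the pairs for which $\mathcal O$ is not the unused set of a state, or for which some corridor has $|\nu|\ge2$ on all its tree edges. For these,
$$\mathcal E\ge g_1\ell N/2+cQ+X/2-o(1).$$
There are at most $L^{N/2}$ trees. For each tree, the flux is specified by one integer per corridor, and $\sum_\nu e^{-X/2}\le C^N$. The total weight is at most $Z_0C^NL^{N/2}e^{-cQ}=o(Z_0)$.

For every other pair, $\mathcal O$ is the unused set of a state $\omega$, and all fluxes have modulus at most $3$. Let $k$ be the number of cut corridors outside $\mathcal O$. Then exactly $k$ corridors in $\mathcal O$ are uncut. Each used cycle must be cut, so $k\ge\mathrm{cyc}(\omega)$.

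Sum $e^{-X}$ over the flux and cut position of each corridor. We may drop the junction constraints for an upper bound.

| Corridor | Possible end values | Sum |
|---|---|---|
| uncut, even | $0$ | $1$ |
| uncut, odd | $\pm1$ | $2$ |
| cut, odd | $(1,-1)$, $(3,1)$, $(-1,-3)$ | $\ell+O(a)$ |
| cut, even | $(2,0)$, $(0,-2)$ | $O(a)$ |

The $O(a)$ terms are geometric sums over the length of the segment with $|\nu|\ge2$.

The $2k$ exceptional corridors can be chosen in at most $(CN)^{2k}$ ways. Thus, for each $\omega$ and $k\ge1$, the weight is $O(Z_0(CN^2/Q)^k)$. For $k=0$ we have $\omega\in\mathcal P$, and the pairs that are not good contribute $O(Z_0N/Q)$. Summing over $k$ and applying Lemma 3(ii) completes the proof. □

### 3.5 Reading the Answer from the Meetings

PROOF OF THEOREM 1. Let $z$ be the site one quarter of the way along the chord from $u_1$. Let $R$ stay at $z$ for the first $\lfloor n/2\rfloor$ times, and at $z+(\frac12,\frac12)$ afterward. Put $d=\frac12$. A meeting occurs exactly when the other trajectory visits $z$ in the first half.

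To construct $S$, take a depth-first tour of the connected graph $G-z$ from $s$, and then shortest paths to $z$ and on to $t$. Wait at the first visit to each site for as long as is needed to reach its prescribed count. Then $S$ first visits $z$ after time $n/2$, so $\mathrm{freq}(R,S)=0$.

By Lemma 6, a uniform shuffle has a good pair with probability $1-o(1)$, and the associated state is asymptotically uniform in $\mathcal P$. Since $x=x'+\mathbf 1_T$, each chord edge is then crossed once more in the direction of that state's path than against it. Call that direction *forward*, and condition on the table $x$.

We claim that, with probability $1-o(1)$, the walk never travels backward across $k=100N\ell$ consecutive chord edges. Add an arc from $t$ to $s$ to obtain a uniform Euler circuit. Suppose that the walk completes such a journey from $v$ to $u$. Restart the circuit with the next arc out of $u$. Its last-exit tree then contains the entire backward path from $v$ to $u$.

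Reversing this path maps such arborescences injectively to arborescences rooted at $v$. It multiplies their weight by at least $(1+1/(4a))^k$. By Lemma 2 and a union bound over starting arcs, the probability of a backward journey is at most $n(1+1/(4a))^{-k}=o(1)$. This proves the claim.

Measure positions on the chord from $0$ to $1$ in the forward direction. The claim excludes backward journeys of length $0.1$. The sites outside the chord account for less than $0.01n$ visits.

- If forward is from $u_1$ to $u_3$, then $z$ is at $0.25$. Before visiting $z$, the walk avoids $(0.25,0.9)$. It therefore reaches $z$ before time $0.37n$.
- If forward is the other direction, then $z$ is at $0.75$. The walk crosses the chord exactly once, and otherwise stays within $0.1$ of its ends. After first visiting $z$, it avoids $(0.1,0.65)$. That first visit therefore occurs after time $0.53n$.

By Lemma 3(i), the probability of a meeting is $o(1)$ if $F$ is unsatisfiable, and at least $1024/1025-o(1)$ otherwise. Since $\mathrm{sig}_{\rm avoid}=\frac12+\frac12\Pr[\text{a meeting}]$, the claims on significance and sampling follow.

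Finally, $|\Omega|$ equals $(1+o(1))|\mathcal P|Z_0$ times an explicit factor. We can compute $Z_0$ within a factor $1+o(1)$ in polynomial time from the finite tensors above. A factor-$10$ approximation of $|\Omega|$ thus distinguishes $|\mathcal P|=1$ from $|\mathcal P|\ge1025$. □

## 4. SAMPLING ABOVE THE COVER TIME

THEOREM 2. *For every $\Delta$ and $\kappa$ there is a constant $C_0$ with the following property. Suppose that $G$ has maximum degree at most $\Delta$, that $S$ is $\kappa$-smooth, that $0<\epsilon<\frac12$, and that*
$$m\ge C_0\,\rho\log^6(n/\epsilon).\tag{5}$$
*Then, in randomized time polynomial in $n$ and $1/\epsilon$, we can sample from $\Omega$ within total variation distance $\epsilon$ of uniform. With probability at least $3/4$, we can also estimate $|\Omega|$ within a factor $1\pm\epsilon$, and both significance values within additive error $\epsilon$.*

COROLLARY 1. *For degree at most $\Delta$ and $\kappa$-even $S$, the same conclusions hold when $n\ge C(\Delta,\kappa)H\log^6(n/\epsilon)$.*

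The corollary follows from $m\ge n/(\kappa L)$ and $H=\Theta(L\rho)$.

By Lemma 2, it suffices to sample the table. We extend its weight (2) to a log-concave function, and then replace lattice sums by integrals. In this section, constants depend on $\Delta$ and $\kappa$ but not on $C_0$. An error is *negligible* if it is at most $(\epsilon/n)^5$. This includes every error of the form $n^{O(1)}e^{-cm}$.

### 4.1 Typical Tables

Put $\mu_{uv}=(m_u+m_v)/2$.

LEMMA 7. *There is a constant $b>0$ such that, except with probability $n^{O(1)}e^{-cm}$, the table of a uniform shuffle satisfies $x_e\ge4b\mu_e$ on every arc.*

PROOF. Fix a small constant $\gamma$ and an edge $uv$. Reversing any of the closed excursions from $u$ preserves $\Omega$. Each excursion contributes $0$ or $\pm1$ to $x_{uv}-x_{vu}$, and reversal changes the sign. The initial and final pieces together contribute at most $1$ in modulus. Hoeffding's inequality [12] gives, with the stated probability,
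$$|x_{uv}-x_{vu}|\le\gamma m_u.\tag{6}$$

Next condition on all entries except $x_{uu},x_{uv},x_{vu},x_{vv}$. Without the factor $\tau$, this $2\times2$ table is hypergeometric. Its determinant equals its total times the deviation of $x_{uu}$ from its mean. Hoeffding's bound for sampling without replacement gives
$$|x_{uu}x_{vv}-x_{uv}x_{vu}|\le\gamma m_um_v\tag{7}$$
except with probability $2e^{-cm}$.

An arborescence uses no loop and at most one of $uv$ and $vu$. Thus $\tau=\alpha+\beta k$, where $k=\min(x_{uv},x_{vu})$ and $\alpha,\beta\ge0$. If $k$ can be positive, the hypergeometric probability of $k\ge1$ is at least $1/(n+1)$, by comparing $k=1$ with $k=0$. Restoring $\tau$ therefore increases any probability by a factor of at most $n(n+1)$.

Now assume (6) and (7) on all edges. Every site $u$ has an arc with $x_{uv}\ge m_u/(2\Delta+2)$. If it is not the loop, then (6), (7) and $x_{vv}\le m_v\le\kappa m_u$ imply $x_{uu}\ge cm_u$ for small $\gamma$. All loops are therefore large. Applying (7) again, with $x_{vu}\le m_v$ and $\gamma$ small enough, gives $x_{uv}\ge c'm_u$ on every edge. □

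### 4.2 A Convex Extension

Let $\mathcal X$ be the affine space of real tables satisfying (1), and let $\mathcal T$ be the space of real tables with zero margins. Put
$$B=\{x\in\mathcal X:x_e\ge2b\mu_e\text{ for all }e\},\qquad\|y\|_*^2=\sum_e y_e^2/\mu_e.$$

LEMMA 8. *There is a function $U$ on $\mathcal X$, computable to polynomial precision in polynomial time, with the following properties.*

(a) *On integer points of $B$, $e^{-U(x)}$ equals $\tau(x)/\prod_ex_e!$ up to negligible relative error.*

(b) *For all $x\in\mathcal X$ and $y\in\mathcal T$, $\;c\|y\|_*^2\le\partial_y^2U(x)\le C\|y\|_*^2$.*

(c) *If $y\in\mathcal T$ and $\|y\|_2\le\sqrt m$, then $\zeta\mapsto e^{-U(x+\zeta y)}$ extends holomorphically to $|\mathrm{Im}\,\zeta|<2$. Moreover, $|e^{-U(x+i\theta y)}|\le Ce^{-U(x)}$ for $|\theta|\le1$.*

PROOF. Clip the identity function to $[b\mu_e,2\mu_e]$, and convolve it with a centered Gaussian density of variance $m$. Call the result $\chi_e$. It is entire and takes values in $[b\mu_e,2\mu_e]$ on the real line. It is within $n^{O(1)}e^{-cm}$ of the identity on $[2b\mu_e,\mu_e]$. In the strip $|\mathrm{Im}\,\zeta|\le2\sqrt m$,
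$$|\chi_e'|\le C,\qquad|\chi_e''|\le C/\sqrt m,\qquad\mathrm{Re}\,\chi_e\ge b\mu_e/2.$$

Define $F_e$ by $F_e''(\zeta)=\sum_{k\ge1}(\chi_e(\zeta)+k)^{-2}$, matching the value and derivative of $\ln\Gamma(1+\zeta)$ at $\mu_e$. Then $F_e$ is within $n^{O(1)}e^{-cm}$ of $\ln\Gamma(1+\zeta)$ on $[2b\mu_e,\mu_e]$. Also $F_e''=\Theta(1/\mu_e)$ on the real line, and $|F_e''|\le C/\mu_e$ in the strip.

In the following vectors and matrices, delete the coordinate $t$. For an edge $e=uv$, put $d_e=\mathbf 1_v-\mathbf 1_u$. Viewing $x$ as a matrix, define
$$M(x)=\sum_{e=uv\in E}\chi_e\Big(\frac{x_{uv}+x_{vu}}2\Big)d_ed_e^{\mathsf T}+\frac12\mathbf 1_s\mathbf 1_s^{\mathsf T}-\frac12(x-x^{\mathsf T}),$$
$$U(x)=\sum_eF_e(x_e)-\ln\det M(x).$$
If each $\chi_e$ is replaced by the identity, (1) shows that $M(x)$ becomes the out-degree Laplacian of $x$. Its determinant is then $\tau(x)$, by the matrix-tree theorem.

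Let $A=\sum_{e\in E}\mu_ed_ed_e^{\mathsf T}$ and $\widetilde M=A^{-1/2}MA^{-1/2}$. The symmetric part of $\widetilde M$ is at least $bI$. Hence $\det M>0$ and $\|\widetilde M^{-1}\|\le1/b$. This proves (a).

The vectors $\beta_e=\sqrt{\mu_e}A^{-1/2}d_e$ satisfy $\sum_e\beta_e\beta_e^{\mathsf T}=I$. Also $\|A^{-1/2}\mathbf 1_u\|^2\le\rho/m$, since this is an effective resistance with conductances at least $m$.

For $\|y\|_2\le\sqrt m$ and $|\zeta|\le1$, expand
$$\widetilde M(x+\zeta y)=\widetilde M(x)+\zeta M_1+M_2(\zeta),$$
where $\zeta M_1$ is the linear term and $M_1$ is real. The symmetric part of $M_1$ is $\sum_e\alpha_e\beta_e\beta_e^{\mathsf T}$, with $|\alpha_e|\le C|y_{uv}+y_{vu}|/\mu_e$. Its Frobenius norm is at most $\|\alpha\|_2\le C\|y\|_*/\sqrt m$.

Since $\mathbf 1_u\mathbf 1_v^{\mathsf T}-\mathbf 1_v\mathbf 1_u^{\mathsf T}=\mathbf 1_ud_e^{\mathsf T}-d_e\mathbf 1_u^{\mathsf T}$, the antisymmetric part of $M_1$ is $(Y^{\mathsf T}-Y)/2$, where
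$$Y=\sum_{e=uv\in E}\frac{y_{uv}-y_{vu}}{\sqrt{\mu_e}}\,(A^{-1/2}\mathbf 1_u)\beta_e^{\mathsf T}.$$
The matrix with rows $\beta_e^{\mathsf T}$ has operator norm one. Using also the bound on $\chi_e''$, we obtain
$$\|M_1\|_F\le C\sqrt{\rho/m}\,\|y\|_*,\qquad\|M_2(\zeta)\|_{\rm tr}\le C|\zeta|^2\|y\|_*^2/\sqrt m.\tag{8}$$
Here $\|\cdot\|_{\rm tr}$ is the trace norm. It follows that
$$|\partial_y^2\ln\det M|\le C(\rho/m+m^{-1/2})\|y\|_*^2.$$
By (5), the terms $F_e''$ dominate this, which proves (b).

For (c), note that $\|y\|_*\le1$. Apply the inequality $|\det(I+Z)|\le\exp(\mathrm{Re}\,\mathrm{tr}Z+\frac12\|Z\|_F^2)$ with $Z=\widetilde M^{-1}(i\theta M_1+M_2(i\theta))$. The term linear in $\theta$ has purely imaginary trace, and (8) bounds the rest. Finally, $\mathrm{Re}\,F_e(x_e+i\theta y_e)\ge F_e(x_e)-Cy_e^2/\mu_e$. □

### 4.3 Short Projected Cycles

To replace sums by integrals, we need lattice vectors with short Gram–Schmidt components. The cycles of $G$ may be long, but their projections can be made short. Identify a directed cycle with its signed indicator vector in $\mathbb R^E$.

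LEMMA 9. *Let $G$ be any connected graph, and let $P$ be the orthogonal projection onto a nonzero subspace of its cycle space. There is a cycle $\gamma$ with*
$$0<\|P\gamma\|\le C\sqrt\rho\,\log^2L.$$
*For rational $P$, it can be found in polynomial time.*

PROOF. Let $p_{uv}=-p_{vu}$ be the projection of the signed indicator of the edge $uv$. Cuts are orthogonal to cycles and $P$ is a projection, so
$$\sum_vp_{uv}=0,\qquad\Big\|\sum_e\alpha_ep_e\Big\|\le\|\alpha\|_2,\qquad1\le\sum_e\|p_e\|^2\le|E|.\tag{9}$$
Put $k=\lceil\log_2(4|E|^2)\rceil$, $w=32k\lceil\sqrt\rho\,\rceil$ and $r=2kw$.

Let $o$ be an endpoint of an edge that maximizes $\|p_e\|$, and label it $h(o)=0$. Whenever a labeled vertex $u$ has $\|h(u)\|\le r$ and an unlabeled neighbor $v$, set $h(v)=h(u)+p_{uv}$. This grows a tree.

If an edge $uv$ with $\|h(u)\|\le r$ has $h(v)\ne h(u)+p_{uv}$, its fundamental cycle satisfies $0<\|P\gamma\|\le2r+2$, and we are done. Suppose that there is no such edge. Define
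$$\mathcal M(\alpha)=\sum_{u:\|h(u)\|\le\alpha}\sum_v\|p_{uv}\|^2.$$
We show that $\mathcal M':=\mathcal M(\alpha+w+1)\ge2\mathcal M(\alpha)$ whenever $\alpha\ge0$ and $\alpha+w+1\le r$.

Let $\psi(u)$ equal $1$ for $\|h(u)\|\le\alpha+1$, and decrease linearly in $\|h(u)\|$ to $0$ at $\alpha+w+1$. Put $\psi=0$ at all other vertices, and let $g=\psi h$. Write $\nabla_e$ for the difference across $e$. Then
$$\sum_e(\nabla_e\psi)^2\le\mathcal M'/w^2,\qquad\sum_e\|\nabla_eg\|^2\le(2r/w)^2\mathcal M'.$$

Evaluate $\sum_u\langle\sum_vp_{uv}\psi(v),g(u)\rangle$ in two ways: once directly, and once after replacing $\psi(v)$ by $\psi(v)-\psi(u)$, which (9) permits. This gives
$$\sum_{uv\in E}\psi(u)\psi(v)\|p_{uv}\|^2=-\sum_{e=uv\in E}(\nabla_e\psi)\,\langle p_e,g(u)+g(v)\rangle.\tag{10}$$
The left side is at least $\mathcal M(\alpha)/2$.

Let $I^u$ be the unit electrical current from $o$ to $u$. Then $\|I^u\|_2^2\le\rho$ and $g(u)=\sum_{e'}I^u_{e'}\nabla_{e'}g$. By Cauchy–Schwarz and (9), the right side of (10) has modulus at most
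$$\Big(\sum_{e'}\Big\|\sum_{e=uv}(\nabla_e\psi)(I^u_{e'}+I^v_{e'})p_e\Big\|^2\Big)^{1/2}\Big(\sum_{e'}\|\nabla_{e'}g\|^2\Big)^{1/2}\le\frac{2\sqrt{\rho\mathcal M'}}w\cdot\frac{2r\sqrt{\mathcal M'}}w\le\frac{\mathcal M'}4.$$
This proves the doubling inequality. Since $\mathcal M(0)\ge1/|E|$, applying it $k$ times gives $\mathcal M(r)\ge4|E|$. But (9) gives $\mathcal M(r)\le2|E|$, a contradiction. □

Let $\Lambda$ be the lattice of integer tables in $\mathcal T$. Its rank is $D=2|E|-L+1$, which is at most $n$ under (5).

LEMMA 10. *We can compute linearly independent $z_1,\dots,z_D\in\Lambda$ whose Euclidean Gram–Schmidt vectors satisfy $1\le\|z_j^*\|_2\le C\sqrt\rho\log^2L$.*

PROOF. First take one *switch* for each edge $uv$, with entries $+1$ on $uv,vu$ and $-1$ on $uu,vv$. The switches have norm $2$ and span the symmetric tables in $\mathcal T$. Their orthogonal complement consists of the antisymmetric tables, which are the circulations.

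A directed cycle defines a member of $\Lambda$ with $+1$ on its arcs and $-1$ on the loops at its vertices. The antisymmetric part of this table represents the cycle, with norms scaled by $1/\sqrt2$. Choose the remaining vectors by applying Lemma 9 repeatedly to the orthogonal complement of the cycles already chosen. Finally, multiply each vector by the least positive integer that makes its Gram–Schmidt norm at least one. □

### 4.4 From Sums to Integrals

LEMMA 11. *For all $x\in\mathcal X$ and $j\le D$, up to negligible relative error,*
$$\sum_{k\in\mathbb Z^j}e^{-U(x+\sum_ik_iz_i)}=\int_{\mathbb R^j}e^{-U(x+\sum_i\xi_iz_i)}\,d\xi.$$
*The same holds, uniformly, after adding any real linear function to $U$.*

PROOF. For any $x$, consider $G_x(\xi)=e^{-U(x+\xi z_j^*)}$. By (5) and Lemma 10, $\sqrt m/\|z_j^*\|_2\ge\sigma:=c\sqrt{C_0}\log(n/\epsilon)$. Lemma 8(c) gives $|G_x(\xi+i\theta)|\le CG_x(\xi)$ for $|\theta|\le\sigma$. Lemma 8(b) gives Gaussian decay.

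Shifting the contour yields $|\widehat G_x(k)|\le Ce^{-2\pi\sigma|k|}\widehat G_x(0)$. Poisson summation now gives
$$\sum_{k\in\mathbb Z}G_x(k)=(1+O(e^{-2\pi\sigma}))\int G_x.$$

Proceed by induction on $j$. Once the first $j-1$ sums have become integrals, translation invariance lets us replace $z_j$ by $z_j^*$. Apply the one-dimensional estimate inside those integrals. The total relative error is $O(De^{-2\pi\sigma})$, which is negligible for large $C_0$. Adding a real linear function preserves the bounds used. □

Let $\Lambda'$ be the lattice generated by the $z_j$. For $j=D$, the integral does not depend on $x$. Thus all cosets of $\Lambda'$ among the integer points of $\mathcal X$ have the same weight, up to negligible relative error.

We must still check that extending the weight did not create mass outside $B$.

LEMMA 12. *The distribution proportional to $e^{-U}$ on the integer points of $\mathcal X$ gives negligible probability to the complement of $B$.*

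PROOF. Let $\bar x$ be the mean of this distribution conditioned on $B$. By Lemmas 7 and 8(a), $\bar x_e\ge3b\mu_e$ for all $e$. For $\theta\in\mathcal T$, define
$$\Phi(\theta)=\ln\int_{\mathcal X}e^{-U(x)+\langle\theta,x-\bar x\rangle_*}dx.$$
Define $\Psi(\theta)$ in the same way, with a sum over the integer points of $B$ in place of the integral. The function $\Psi$ is convex and is minimized at $0$.

The Hessian of $\Phi$ is a covariance matrix. If the Hessian of a potential lies between $cI$ and $CI$, its covariance lies between $C^{-1}I$ and $c^{-1}I$, by the Cramér–Rao and Brascamp–Lieb inequalities [4]. Lemma 8(b) thus shows that $\Phi$ is uniformly convex with bounded Hessian. Let $\theta^*$ be its minimizer.

Suppose that $\|\theta-\theta^*\|_*\le1$, and tilt the full lattice distribution by $\theta$. For an arc $e$, let $g\in\mathcal T$ represent the functional $y\mapsto-y_e/\sqrt{\mu_e}$, so that $\|g\|_*\le1$. Lemma 11 and Markov's inequality give, for $\lambda>0$,
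$$\Pr[x_e<2b\mu_e]\le2e^{\Phi(\theta+\lambda g)-\Phi(\theta)-\lambda b\sqrt m}\le2e^{C(1+\lambda)^2-\lambda b\sqrt m}.$$
Taking $\lambda=c\sqrt m$ shows that the tilted distribution gives negligible probability to the complement of $B$.

Consequently $\Psi-\Phi$ is constant, up to $O((\epsilon/n)^5)$, on the unit ball about $\theta^*$. On the boundary of that ball, $\Phi$ exceeds $\Phi(\theta^*)$ by a positive constant. Hence $\Psi$ exceeds $\Psi(\theta^*)$ there too. By convexity, every minimizer of $\Psi$ lies inside the ball. In particular $0$ does, and the preceding estimate applies to $\theta=0$. □

### 4.5 The Algorithm

The sampler fixes one lattice coordinate at a time, as in the discrete Gaussian samplers of [9, 16].

**FeasibleShuffle**$(G,S,\epsilon)$

1. Compute $z_1,\dots,z_D$ by Lemma 10.
2. Let $x$ be the table of $S$ plus a representative of a uniform element of $\Lambda/\Lambda'$.
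3. For $j=D,\dots,1$:
   - List the integers $k$ for which $x+kz_j+\mathrm{span}(z_1,\dots,z_{j-1})$ comes within distance $n$ of the origin. If there are none, return $S$.
   - For each of them, estimate $I_k=\int_{\mathbb R^{j-1}}e^{-U(x+kz_j+\sum_{i<j}\xi_iz_i)}d\xi$ within relative error $(\epsilon/n)^3$.
   - Choose $k$ in proportion to these estimates, and replace $x$ by $x+kz_j$.
4. If $x\in B$, return a uniform trajectory with table $x$. Otherwise return $S$.

*Algorithm 1: Sampling a feasible shuffle.*

PROOF OF THEOREM 2. The switches and the fundamental cycles of a spanning tree form a basis of $\Lambda$. The index $[\Lambda:\Lambda']$ is therefore a computable determinant. Step 2 takes a combination of this basis with independent uniform coefficients modulo the index.

Each list in Step 3 has at most $2n+1$ entries, because $\|z_j^*\|_2\ge1$. Each integrand is log-concave. In orthonormal coordinates, Lemma 8(b) gives polynomial bounds on the Hessian of its potential, on the inverse Hessian, and on the location of its mode. Under these conditions, the algorithm of [19] estimates an integral from function evaluations. Its running time is polynomial in the dimension, these bounds, the inverse relative error, and the logarithm of the inverse failure probability. We make each failure probability negligible.

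Compare Algorithm 1 with an ideal procedure that chooses the coset and the successive coefficients using exact lattice sums and unrestricted lists. The ideal procedure samples in proportion to $e^{-U}$.

Every table in $B$ has Euclidean norm at most $n$, so none of its coefficients is removed from a list. By Lemma 11, each of the $D+1$ choices leading to it has at least $1-O((\epsilon/n)^3)$ times its ideal probability. The algorithm's table is therefore within total variation distance $\epsilon/2$ of the ideal one. Lemmas 7, 8(a) and 12 show that the ideal law is within $O((\epsilon/n)^5)$ of the table law of a uniform shuffle. Step 4 completes the sample by Lemma 2.

The same lemmas give, up to relative error $O((\epsilon/n)^5)$,
$$|\Omega|=[\Lambda:\Lambda']\prod_v(m_v-1)!\int_{\mathbb R^D}e^{-U(x+\sum_i\xi_iz_i)}d\xi.$$
One more integration therefore estimates $|\Omega|$. Averaging over $O(\epsilon^{-2})$ independent shuffles estimates the significance values. □

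## 5. RELATED WORK

Li et al. [18] prove that the unrestricted significance value is #P-hard to compute exactly, and approximate it by direct sampling. Under movement constraints, Theorem 1 rules out even a coarse additive approximation. Other ways to retain serial structure include randomizing path segments [22] and shifting a stationary series in time [11]. These use different null distributions.

Shuffles that preserve all transition counts can be sampled through Euler trails [3, 15]. Chen and Liu [5] give an approximation scheme for undirected Euler tours, where only the undirected edge counts are fixed. Our problem fixes the vertex counts, so it requires summing over the edge counts as well. Haase, Kiefer and Lohrey [10] use the BEST theorem to study the complexity of exactly counting words with given letter counts.

In probability, Ding [6] studies a walk given its local times through Eulerian graphs. Huang, Kious, Sidoravicius and Tarrès [13] give the joint density of local times, last-exit tree and currents in continuous time. The decomposition in Section 3.2 is a discrete counterpart of theirs. These works do not address the complexity of sampling.

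A feasible shuffle is also a Hamiltonian path in the graph obtained by replacing each site with a clique and completely joining adjacent cliques. Dyer, Frieze and Jerrum [7] approximately count Hamiltonian paths when the minimum degree exceeds a fixed fraction, greater than one half, of the number of vertices. Theorem 2 applies to these blow-ups even at polylogarithmic degree, for example over a square grid. The permanent algorithm of [14] samples cycle covers, but does not enforce connectivity.

Several ingredients are borrowed. The ladders and their crossings come from Garey, Johnson and Tarjan [8]. Lemma 11 adapts the smoothing argument for lattice Gaussians [20], and Algorithm 1 follows the sequential method of [9, 16]. The proof of Lemma 9 combines ball growing with a Caccioppoli-type identity. To our knowledge, Lemma 9 and the two theorems are new.

## 6. DISCUSSION

The threshold is a worst-case statement over graphs. A particular graph may be easy well below its cover time, and we prove nothing about typical trajectories in that range. The lengths between $H^{1-\delta}$ and $H\log^6n$ remain open. Theorem 1 concerns the significance value and independent sampling. It does not exclude valid tests based on dependent samples [2].

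The algorithm requires discrete sites of bounded degree, permission to stay in place, and comparable counts at neighboring sites. It does not cover unrounded GPS coordinates or ranges with rarely visited sites. Its polynomial running time is large, and we have not implemented it. It would be useful to know whether a simple local Markov chain mixes rapidly under condition (5).

## 7. CONCLUSION

Restricting a permutation test to physically possible trajectories removes an unknown habitat preference exactly, but makes the shuffle itself a computational problem. For evenly visited networks of bounded degree, we have located its worst-case threshold up to lower-order factors. Trajectories longer than the cover time by a polylogarithmic factor can be shuffled in polynomial time. At any fixed smaller power of the cover time, even deciding whether two objects that never meet significantly avoid each other is NP-hard.

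## 8. REFERENCES

[1] S. M. Arthur, B. F. J. Manly, L. L. McDonald, and G. W. Garner. Assessing habitat selection when availability changes. *Ecology*, 77, 1996.

[2] J. Besag and P. Clifford. Generalized Monte Carlo significance tests. *Biometrika*, 76, 1989.

[3] J. Besag and D. Mondal. Exact goodness-of-fit tests for Markov chains. *Biometrics*, 69, 2013.

[4] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

[5] X. Chen and K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724.

[6] J. Ding. Asymptotics of cover times via Gaussian free fields: Bounded-degree graphs and general trees. arXiv:1103.4402.

[7] M. Dyer, A. Frieze, and M. Jerrum. Approximately counting Hamilton paths and cycles in dense graphs. *SIAM J. Comput.*, 27, 1998.

[8] M. R. Garey, D. S. Johnson, and R. E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. *SIAM J. Comput.*, 5, 1976.

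[9] C. Gentry, C. Peikert, and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. In *STOC'08*.

[10] C. Haase, S. Kiefer, and M. Lohrey. Efficient quantile computation in Markov chains via counting problems for Parikh images. arXiv:1601.04661.

[11] K. D. Harris. A shift test for independence in generic time series. arXiv:2012.06862.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

[13] R. Huang, D. Kious, V. Sidoravicius, and P. Tarrès. Explicit formula for the density of local times of Markov jump processes. arXiv:1803.06930.

[14] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, 51, 2004.

[15] D. Kandel, Y. Matias, R. Unger, and P. Winkler. Shuffling biological sequences. *Discrete Appl. Math.*, 71, 1996.

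[16] P. Klein. Finding the closest lattice vector when it's unusually close. In *SODA'00*.

[17] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.

[18] Z. Li, B. Ding, F. Wu, T. K. H. Lei, R. Kays, and M. C. Crofoot. Attraction and avoidance detection from movements. *PVLDB*, 7(3), 2013.

[19] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *FOCS'06*.

[20] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 37, 2007.

[21] M. Reed and B. Simon. *Methods of Modern Mathematical Physics IV*, Section XIII.12. Academic Press, 1978.

[22] O. Spiegel, S. T. Leu, A. Sih, and C. M. Bull. Socially interacting or indifferent neighbours? Randomization of movement paths to tease apart social preference and spatial constraints. *Methods Ecol. Evol.*, 7, 2016.

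[23] L. G. Valiant. Universality considerations in VLSI circuits. *IEEE Trans. Comput.*, C-30, 1981.

[24] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28, 1951.

[25] P. Whittle. Some distribution and moment formulae for the Markov chain. *J. Roy. Statist. Soc. B*, 17, 1955.
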